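# Nearly Tight Communication Bounds for Private Approximate Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosskreutz, Lemmen and Rüping find the best subgroup in horizontally partitioned data with a secure protocol that exchanges messages for every candidate description. Without privacy, a small sample suffices to estimate the best quality. We show that under their privacy guarantee this saving disappears.

Consider the Piatetsky-Shapiro quality, $m$ binary attributes and a length limit $L\le m/2$, and put $R=\lfloor m/L\rfloor^L$. Let $2\le S\le R$ semi-honest sites communicate over point-to-point channels. Suppose that all sites learn the best quality up to $\varepsilon$ times the database size, for a constant $\varepsilon<1/8$. Suppose also that each site's view can be simulated, with error $R^{-9}$, from its own data, the exact answer and the class sizes. Then some input requires $\Omega(SR)$ bits in expectation, even if the protocol uses cryptography. At $\varepsilon=1/8$, knowing the database size suffices.

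For fixed $L$ and $S$, $\varepsilon\le1/10$ and any sufficiently small simulation error $\delta$, we prove a lower bound of $\min\{m^L,m/(\varepsilon\delta)^2\}$ up to polylogarithmic factors. Assuming circuit-private fully homomorphic encryption, this is tight up to such factors and the cryptographic overhead.

## 1 Introduction

Hospitals that look for a risk group in their combined records may be forbidden to pool those records. Grosskreutz, Lemmen and Rüping [9] gave a protocol for such situations. It returns the best subgroup and its quality, and otherwise reveals only the sizes of the two classes. Its drawback is that the sites communicate about every one of the roughly $m^L$ conjunctions of at most $L$ out of $m$ attributes. The same paper offers a faster greedy protocol, which leaks more and has no accuracy guarantee.

Approximation looks like a way out. On a database $\mathcal D$, a sample of $O(L\log m/\varepsilon^2)$ records per site determines every quality up to $\varepsilon|\mathcal D|$. However, an approximate answer can carry information that the exact answer does not. For many statistics this leak can be removed at little cost [5, 11, 21], so one might expect the same here.

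We prove that for subgroup discovery it cannot. We use the quality function and the semi-honest, non-colluding sites of [9], with binary attributes and point-to-point channels. Every site receives the output.

- **Any nontrivial estimate is expensive (Theorem 1).** Let $R=\lfloor m/L\rfloor^L$ and $2\le S\le R$. If the simulation error is at most $R^{-9}$, then any constant accuracy $\varepsilon<1/8$ costs $\Omega(SR)$ bits. For fixed $L$, the exhaustive protocol of [9] is therefore optimal, up to logarithmic factors and cryptographic overhead, even among protocols that only estimate the quality. For $L=m/2$, the gap between private and non-private estimation is exponential.
- **Accuracy and privacy have the same price (Theorem 2).** For fixed $L$ and $S$, $\varepsilon\le 1/10$ and small simulation error $\delta$, the cost is $\min\{m^L,m/(\varepsilon\delta)^2\}$, up to polylogarithmic factors and cryptographic overhead. Only the upper bound needs an assumption, namely fully homomorphic encryption.

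In our hard instances, $R$ subgroups nearly tie at a level chosen by one site. An intersection between two private sets raises the optimum very slightly. A non-private estimator can ignore this change. A private one must react to it just as it reacts to a slight rise of the common level. It thus solves set disjointness with a tiny advantage, and with *the same* advantage on all intersecting inputs. This uniformity is what forces the high cost.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 constructs the hard instances and Section 5 analyzes the resulting disjointness problem. Section 6 derives the theorems and also treats protocols that return a nearly optimal subgroup.

## 2 Related Work

Scholz [19] showed that globally good rules need not be locally good, and [9] observes that visible pruning leaks information. Both arguments concern particular kinds of algorithms. For *exact* optimization, general lower bounds are routinely derived from set disjointness [12, 17, 3]. Such reductions make no use of privacy, so they cannot rule out sampling. Liberty et al. [14] bound the size of non-private sketches of itemset frequencies.

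Private approximation was introduced by Feigenbaum et al. [5]. Cheap protocols exist for the Euclidean distance [11] and for a broad class of coordinate-wise sums [21]. Computational impossibility results appear in [10, 1], and our moving quality level resembles the sliding-window argument of [10].

The closest communication lower bound we know is due to Strauss and Zheng [20]. They show that privacy forces an approximate heavy-hitters protocol to identify the top item even when it barely stands out. We reuse their argument in Section 6.3. It does not apply to a coarse numerical estimate, which need not identify anything.

Solving disjointness on $N$ elements with advantage $\gamma$ takes $\Omega(\gamma N)$ bits [4, 8], and this is essentially tight. In our reduction, that bound would give only $m^{(L+1)/2}$ for fixed $L$ and $\varepsilon$. To reach $m^L$ we remove the factor $\gamma$ when the advantage is uniform. The proof combines four known techniques:

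- Razborov's corruption lemma [17];
- Klauck's method of adding intersections [13];
- level inequalities on the rectangles of a protocol, as in [7];
- approximation by univariate polynomials, as in [18].

Wu, Yang and Yao [22] also combine a classical rectangle argument with polynomial approximation, for functions composed with inner product gadgets of logarithmic size.

## 3 Preliminaries

### 3.1 Subgroup Discovery

A record consists of $m$ binary attributes and a label $+$ or $-$. Site $i\in\{1,\dots,S\}$ holds a multiset $\mathcal D_i$ of records. Their union $\mathcal D$ is nonempty and has positive and negative parts $\mathcal D^+$ and $\mathcal D^-$. A *description* $s$ is a conjunction of at most $L$ attribute/value constraints, and $\mathcal D[s]$ consists of the records that satisfy it. With $p_0=|\mathcal D^+|/|\mathcal D|$, the Piatetsky-Shapiro quality is
$$q(\mathcal D,s)=(1-p_0)\,|\mathcal D^+[s]|-p_0\,|\mathcal D^-[s]|.$$
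Let $s_{\max}$ be a best description, with ties broken by any fixed rule, and let $q_{\max}$ be its quality. We call $|\mathcal D^+[s]|-|\mathcal D^-[s]|$ the *balance* of $s$. If $p_0=1/2$, the quality is half the balance.

### 3.2 Communication and Privacy

The *traffic* of a site is the number of bits it sends or receives. Channels are point-to-point, so the total communication is half the sum of the traffics. As usual, timing carries no information: the interaction of one site with all the others is an ordinary two-party protocol whose length is that site's traffic. The *view* of a site consists of its input, its coins and the messages it receives.

**Definition 1.** A protocol is *$\delta$-private* if every site $i$ has a simulator that produces a view from
$$\mathcal D_i,\quad s_{\max},\quad q_{\max},\quad |\mathcal D|,\quad |\mathcal D^+|,$$
such that on every input, no efficient test distinguishes the simulated view from the real one with advantage greater than $\delta$.

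Theorem 1 of [9] asserts this guarantee with negligible $\delta$. Our lower bounds use only tests that compare a site's traffic and output with hard-wired values. They place no limit on the running time of the protocol or the simulator.

### 3.3 Analytic Tools

We identify sets with their indicator vectors. Write $\chi_U(x)=(-1)^{|U\cap x|}$ and $\hat f(U)=\mathbb E[f\chi_U]$, under the uniform distribution on a Boolean cube. We use four standard facts.

- **(F1)** If $0\le f\le1$ and $\mathbb Ef=a$, then $\sum_j\hat f(\{j\})^2\le2a^2\ln(1/a)$. This follows from Pinsker's inequality applied to the coordinates of the distribution with density $f/a$.
- **(F2)** If $f$ has values in $\{-1,0,1\}$, $\mathbb E|f|=a$ and $0\le\lambda\le1$, then $\sum_U\lambda^{|U|}\hat f(U)^2\le a^{2/(1+\lambda)}\le a^{2-2\lambda}$ [16, Ch. 9].
- **(F3)** If $f$ has degree at most $d$, then $\|f\|_2\le3^d\|f\|_1$ [16, Ch. 9].
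- **(F4)** Suppose that the values of a real polynomial $p$ at $0,1,\dots,M$ lie in an interval of length $b$, and that $|p(1)-p(0)|\ge a>0$. Then $\deg p\ge\sqrt{aM/(a+b)}$ (Ehlich–Zeller, Rivlin–Cheney; see [15]).

## 4 Hard Instances for Private Quality Estimation

### 4.1 The Task

**Task 1 (Quality Estimation with accuracy $\varepsilon$).** Give all sites a number $\hat q$ such that, on every input, $|\hat q-q_{\max}|\le\varepsilon|\mathcal D|$ with probability at least $2/3$.

The empty description has quality 0, and no quality exceeds $p_0(1-p_0)|\mathcal D|\le|\mathcal D|/4$. Hence the guess $|\mathcal D|/8$ has accuracy $1/8$.

### 4.2 Prescribing Many Qualities with Few Records

Let $h=\lfloor m/L\rfloor\ge2$ and $R=h^L$. Form $L$ groups of $h$ attributes. Any remaining attributes are 0 in all records and are ignored in the notation. A *transversal* $T\in[h]^L$ selects one attribute from each group. The description $s_T$ requires these attributes to be 1, and the record $\mathbf e_T$ is 1 exactly on them.

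Fix an integer $1\le\ell\le h^{L-1}$ and a set $\mathcal U\subseteq[h]^{L-1}$ of size $\ell$. For an integer $G\ge R^2$, put
$$\mathcal T=\mathcal U\times[h],\qquad N=\ell h-1,\qquad\Lambda=6^L\lceil\sqrt\ell\,\rceil,\qquad W=4\Lambda G.$$

**Lemma 1.** *For every $v\in\{0,\dots,3G\}^{\mathcal T}$ there is a database $\mathcal E(v)$ with exactly $W$ records of each label, in which $s_T$ has balance $v_T$ for $T\in\mathcal T$ and balance 0 for every other transversal.*

*Proof.* Extend $v$ by zeros to all transversals. For a record $r$, let $a_r\in\{0,1\}^R$ indicate which $s_T$ it satisfies. We claim that $v\in3G\Lambda\cdot\mathrm{conv}\{\pm a_r\}$. By separation, it suffices to show that $\sum_{T\in\mathcal T}|\phi_T|\le\Lambda$ whenever $|\langle\phi,a_r\rangle|\le1$ for all $r$.

We use the mixed-norm argument of Littlewood and Bohnenblust–Hille [2]. View $\phi$ as an $L$-linear form on $\mathbb R^h$. It is bounded by 1 on 0/1 vectors, and hence by $2^L$ on sign vectors. So $\sum_j|\phi(\xi_1,\dots,\xi_{L-1},e_j)|\le2^L$ for all sign vectors $\xi_i$. Averaging over the $\xi_i$ and applying (F3) gives
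$$\sum_j\Big(\sum_{U\in[h]^{L-1}}\phi_{U,j}^2\Big)^{1/2}\le6^L.$$
Cauchy–Schwarz over $U\in\mathcal U$ proves the claim.

By Carathéodory's theorem, $v$ is a combination of at most $R+1$ vectors $a_r$ whose coefficients have total absolute value at most $3G\Lambda$. Round each coefficient toward zero and take that many copies of $r$, labeled by the sign. The remaining error at each $T$ is an integer of absolute value at most $R+1$, and copies of $\mathbf e_T$ remove it. This uses at most $3G\Lambda+R(R+1)\le W$ records. Fill up both classes with all-zero records. □

### 4.3 The Instances

Let $u=2W$, and let $H$ be a positive integer. For $0\le z\le H$, the *baseline* $\mathcal B_z$ contains:

- as positive records, $Lu+z$ all-one records and $H-z$ all-zero records;
- as negative records, $H$ all-zero records and, for each group, $u$ records that are 0 on this group and 1 on the other groups.

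Every $s_T$ has balance $Lu+z$ in $\mathcal B_z$. Every other description has balance at most $(L-1)u+z$. Indeed, if it rejects the all-one record, its balance is at most 0. If it accepts that record, it leaves some group unmentioned and so accepts that group's $u$ negative records.

For $x,y\subseteq[N]$ and a bijection $\sigma:\{0,\dots,N\}\to\mathcal T$, define vectors $v,v'$ by
$$v_{\sigma(0)}=G,\qquad v'_{\sigma(0)}=2G,\qquad v_{\sigma(j)}=2G\cdot\mathbf 1[j\in x]+j,\qquad v'_{\sigma(j)}=2G\cdot\mathbf 1[j\in y]\quad(j\ge1).$$
For $i\ge2$, the instance $I_i(x,y,\sigma,z)$ is as follows. Site $i$ holds $\mathcal E(v')$. Site 1 holds $\mathcal B_z$, $\mathcal E(v)$ and $2(S-2)W$ all-zero records of each label. The other sites hold nothing. In all these instances,
$$|\mathcal D^+|=|\mathcal D^-|=Lu+H+2(S-1)W.\tag{1}$$

The vector $v+v'$ equals $3G$ at $\sigma(0)$, equals $4G+j$ at $\sigma(j)$ for $j\in x\cap y$, and is below $3G$ elsewhere. A description other than the $s_T$ has total balance at most $(L-1)u+z+2W=Lu+z$. So the optimum is unique. With $q(z)=(Lu+3G+z)/2$, it is
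$$\langle s_{\max},q_{\max}\rangle=\begin{cases}\langle s_{\sigma(0)},\,q(z)\rangle&\text{if }x\cap y=\emptyset,\\ \langle s_{\sigma(j)},\,q(z+G+j)\rangle&\text{if }j=\max(x\cap y).\end{cases}\tag{2}$$

### 4.4 The Reduction

**Definition 2 (Calibrated disjointness).** Consider public-coin two-party protocols whose output is determined by the transcript and the coins. Let $\mathrm{CD}_N(\gamma,\eta)$ be the least worst-case communication of such a protocol that accepts every pair $x,y\subseteq[N]$ with probability within $\eta$ of
$$\tfrac12+\gamma\cdot\mathbf 1[x\cap y\ne\emptyset].$$

Given $0<\varepsilon<1/8$, we fix the parameters as
$$K=\left\lceil\frac{2+64\varepsilon(L+S)\Lambda}{1-8\varepsilon}\right\rceil,\qquad\gamma=\frac1{10K},\qquad G=6400KR^2,\qquad H=(K+1)G.\tag{3}$$
By (1), $|\mathcal D|\le(2K+2+16(L+S)\Lambda)G$. The choice of $K$ then gives
$$q(KG)-q(G)=(K-1)G/2>2\varepsilon|\mathcal D|.\tag{4}$$

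**Lemma 2.** *Let $\delta\le1/48$ and $\eta=(\delta+\gamma^2/64)/2$. Every $\delta$-private protocol for Task 1 has an input with class sizes (1) on which its expected total communication is at least $(S-1)(\mathrm{CD}_N(\gamma,\eta)-2)/48$.*

*Proof.* Put $c=\mathrm{CD}_N(\gamma,\eta)-2$. We may assume $c>0$. Throughout, $\sigma$ is uniformly random. Call $z$ *low* if $0\le z<G$, and *high* if $KG\le z<(K+1)G$.

*One site.* Fix $i\ge2$. We claim that for some set $y_i$, the traffic of Site $i$ on $I_i(\emptyset,y_i,\sigma,z)$ exceeds $c$ with probability greater than $1/12$, where $z$ is a uniformly random high value. Suppose that there is no such set.

Say that a view of Site $i$ *passes* if its traffic is at most $c$ and its output exceeds $(q(G)+q(KG))/2$. Run the simulator on $\mathcal E(v')$, the answer $\langle s_{\sigma(0)},q(z)\rangle$ and the sizes (1). Let $F_y(z)$ be the probability, averaged over $\sigma$, that the result passes.

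Apply accuracy, privacy and (4) to the instances with $x=\emptyset$. The average of $F_y$ is at most $1/3+\delta$ over low values, and at least $2/3-1/12-\delta$ over high values. Now let $z$ be uniform in $\{0,\dots,KG-1\}$, and define
$$p_y=\mathbb EF_y(z),\qquad\gamma_y=\mathbb EF_y(z+G)-p_y.$$
The difference telescopes, so $\gamma_y\ge(1/4-2\delta)/K\ge2\gamma$.

Given $x$ and $y$, Alice and Bob draw $\sigma$ and $z$ and run the protocol on $I_i(x,y,\sigma,z)$. Bob plays Site $i$, and Alice plays all other sites. They stop after at most $c$ bits. Bob sets $o=1$ if the run is complete and his view passes, and $o=0$ otherwise.

If $x\cap y=\emptyset$, privacy gives $|\mathbb Eo-p_y|\le\delta$. Otherwise let $j=\max(x\cap y)$. Exchanging $\sigma(0)$ and $\sigma(j)$ preserves both $v'$ and the distribution of $\sigma$. By (2) and privacy, $\mathbb Eo$ is therefore within $\delta$ of $\mathbb EF_y(z+G+j)$. Shifting $z$ by $j$ changes its distribution by at most $N/(KG)\le\gamma^2/64$ in total variation. Hence $|\mathbb Eo-p_y-\gamma_y|\le2\eta$.

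Bob now accepts with probability
$$\tfrac12+\frac{\gamma}{\gamma_y}(o-p_y)\in[0,1]$$
and announces his decision. As $\gamma/\gamma_y\le1/2$, this protocol satisfies Definition 2 with $c+1$ bits. That contradicts the choice of $c$ and proves the claim.

*All sites at once.* Choose $\sigma$ and a uniformly random high $z$. Give every Site $i\ge2$ its database from $I_i(\emptyset,y_i,\sigma,z)$. Give Site 1 the baseline $\mathcal B_z$, the database $\mathcal E(v)$ for $x=\emptyset$, and copies of $\mathcal D_3,\dots,\mathcal D_S$ with reversed labels.

The class sizes are again (1), and all balances are those of $I_2(\emptyset,y_2,\sigma,z)$. So the simulator of each Site $i\ge2$ receives exactly the same arguments as in $I_i(\emptyset,y_i,\sigma,z)$. Each of these sites therefore has traffic above $c$ with probability at least $1/12-2\delta\ge1/24$. The expected total communication is at least $(S-1)c/48$, and some fixed $\sigma$ and $z$ attain this. □

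## 5 Analysis of Calibrated Disjointness

We show that the acceptance probability of a short protocol is a very smooth function of the number of planted coordinates. Definition 2 prescribes a function that is not smooth enough.

### 5.1 Adding a Common Element

Define a distribution $\mu_t$ on pairs $X,Y\subseteq[N]$. The intersection $Z=X\cap Y$ is a uniformly random $t$-set. Independently, each other element lies in $X$ only, in $Y$ only or in neither, with probabilities $1/4,1/4,1/2$. We write $\mu_t(F)$ for the expectation of $F$. The following is a quantitative form of Razborov's lemma [17].

**Lemma 3.** *Let $F(X,Y)=f(X)g(Y)$ with $0\le f,g\le1$. If $t<N$ and $w=\mu_t(F)>0$, then*
$$\mu_{t+1}(F)\ge w\left(1-6\sqrt{\frac{\ln(1/w)}{N-t}}\right).$$

*Proof.* The function $\psi(w)=w\sqrt{\ln(1/w)}$ is concave on $[0,1]$. By conditioning on $t$ common elements and applying Jensen's inequality, it suffices to treat $t=0$.

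Generate $\mu_0$ by giving each element a random owner, Alice or Bob, who includes it with probability $1/2$. Choose $j$ uniformly and condition on the owners of all other elements. Let $f_0$ and $f_1$ be the means of $f$ with $j$ forced out of and into $X$. Define $g_0$ and $g_1$ likewise. With $\alpha=f_0-f_1$ and $\beta=g_0-g_1$,
$$\begin{aligned}\mu_0(F)-\mu_1(F)&=\mathbb E\big[\tfrac12f_0g_0+\tfrac14f_1g_0+\tfrac14f_0g_1-f_1g_1\big]\\&=\mathbb E\big[\tfrac34(\alpha g_0+f_0\beta)-\alpha\beta\big]\le\tfrac34\,\mathbb E\big[|\alpha|g_0+f_0|\beta|\big].\end{aligned}$$
The last inequality is clear if $\alpha\beta\ge0$. If $\alpha>0>\beta$, it follows from $\alpha\le f_0$. The remaining case is symmetric.

Now condition on all owners. Then $f$ and $g$ are functions on two disjoint cubes, with means $\bar f$ and $\bar g$. With probability $1/2$, independently of the other owners, Alice owns $j$. In that case $|\alpha|=2|\hat f(\{j\})|$ and $g_0=\bar g$. By Cauchy–Schwarz and (F1),
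$$\mathbb E[|\alpha|g_0]=\frac4N\,\mathbb E\Big[\bar g\sum_{j\text{ owned by Alice}}|\hat f(\{j\})|\Big]\le4\sqrt{2/N}\;\mathbb E\Big[\bar f\bar g\sqrt{\ln(1/\bar f)}\Big].$$
Add the symmetric bound and use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$. This gives
$$\mu_0(F)-\mu_1(F)\le6\,\mathbb E\psi(\bar f\bar g)/\sqrt N\le6\psi(\mu_0(F))/\sqrt N.\qquad\square$$

### 5.2 Higher Differences of the Acceptance Probability

Consider two distributions on pairs of bits:

| | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $\nu_0$ | 3/4 | 1/8 | 1/8 | 0 |
| $\nu_1$ | 7/8 | 0 | 0 | 1/8 |

Choose $t$ coordinates uniformly at random. Draw the pairs $(x_j,y_j)$ independently, from $\nu_1$ on these coordinates and from $\nu_0$ on the others. Let $P(t)$ be the resulting acceptance probability of a given protocol, and let $\Delta^k=\sum_{t=0}^k(-1)^{k-t}\binom ktP(t)$.

**Lemma 4.** *There is an absolute constant $\rho_0\in(0,1)$ with the following property. If $0<\rho\le\rho_0$, the protocol communicates at most $\rho N$ bits, and $1\le k\le\rho N/\ln(1/\rho)$, then $|\Delta^k|\le\rho^{k/13}$.*

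*Proof.* By averaging, we may assume that the protocol is deterministic. Its transcripts $\pi$ partition the inputs into at most $e^{\rho N}$ rectangles $\mathcal X_\pi\times\mathcal Y_\pi$. All estimates below assume that $\rho_0$ is small enough.

*Step 1: a Fourier expression.* Draw $(X,Y)$ from $\mu_k$, and let $Z=X\cap Y$. Draw $x\subseteq X$ and $y\subseteq Y$ uniformly, and let $\pi$ be their transcript. Outside $Z$, the coordinates of $(x,y)$ have law $\nu_0$. The difference $\nu_1-\nu_0$ gives weight $(-1)^{a+b}/8$ to the pair $ab$. Expanding its $k$-fold tensor power on $Z$ yields
$$\Delta^k=2^{-k}\,\mathbb E\big[\chi_Z(x)\chi_Z(y)\mathbf 1[\pi\text{ accepts}]\big].$$

Let $a_\pi(X)$ be the fraction of subsets of $X$ that lie in $\mathcal X_\pi$, and let $\alpha=\alpha_\pi(X,Z)$ be the mean of $\chi_Z$ over those subsets. Define $b_\pi(Y)$ and $\beta$ likewise. Given $X$ and $Y$, the transcript $\pi$ has probability $a_\pi(X)b_\pi(Y)$, and
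$$\sum_\pi a_\pi(X)b_\pi(Y)=1\qquad\text{for all }X,Y\subseteq[N].\tag{5}$$
Given $X$, $Y$ and $\pi$, the sets $x$ and $y$ are independent. Hence $|\Delta^k|\le\mathbb E|\alpha\beta|$.

Let $J_\pi(Y)$ consist of the elements that belong to more than $5/8$ of the sets $y\in\mathcal Y_\pi$ with $y\subseteq Y$. Define $J'_\pi(X)$ in the same way for Alice. Call $(X,Y,\pi)$ *good* if

1. $|X|,|Y|\ge N/8$;
2. $a_\pi(X),b_\pi(Y)\ge e^{-2\rho N}$;
3. $|Z\cap J_\pi(Y)|<k/3$ and $|Z\cap J'_\pi(X)|<k/3$.

Condition 1 fails with probability at most $2e^{-N/32}$, by Hoeffding's inequality. Condition 2 fails with probability at most $e^{-\rho N}$, by counting transcripts. The sum of these bounds is at most $3\rho^k$. Under condition 2, (F1) shows that $J_\pi(Y)$ and $J'_\pi(X)$ each have at most $64\rho N$ elements.

*Step 2: condition 3 rarely fails.* This step adapts Klauck's argument [13]. For $Q\subseteq J\subseteq[N]$ with $|J|\le64\rho N$ and $k/3\le|Q|\le k$, define
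$$F_{\pi,J,Q}(X,Y)=a_\pi(X)\mathbf 1[X\cap J=Q]\cdot b_\pi(Y)\mathbf 1[J_\pi(Y)=J].$$
Since $J_\pi(Y)\subseteq Y$, we have $X\cap J_\pi(Y)=Z\cap J_\pi(Y)$. So the probability that condition 2 holds and $|Z\cap J_\pi(Y)|\ge k/3$ is at most $\sum\mu_k(F_{\pi,J,Q})$.

By (5), these functions sum to at most 1 at every point. Their number is at most
$$e^{\rho N}\big(2e/(64\rho)\big)^{64\rho N}\le e^{\sqrt\rho N}.$$
Those with $\mu_k(F)<e^{-2\sqrt\rho N}$ therefore contribute at most $e^{-\sqrt\rho N}\le\rho^k$.

Take any other $F=F_{\pi,J,Q}$, and put $r=|Q|$. It vanishes unless $Q\subseteq Z$. For $t\ge k$ we thus have
$$\mu_t(F)=w_t\binom tr\Big/\binom Nr,\qquad\text{where }w_t=\mu_t(F\mid Q\subseteq Z).$$
In particular, $w_k\ge e^{-2\sqrt\rho N}$.

Put $t^*=k\lfloor\rho^{-1/4}\rfloor\le N/2$, and apply Lemma 3 on the ground set $[N]\setminus Q$. If $k\le t<t^*$ and $w_t\ge e^{-3\sqrt\rho N}$, it gives
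$$w_{t+1}\ge(1-15\rho^{1/4})w_t\ge e^{-30\rho^{1/4}}w_t.$$
Because $30k\le\sqrt\rho N$, the condition on $w_t$ persists by induction, and $w_{t^*}\ge e^{-30k}w_k$. Since $\binom{t^*}r/\binom kr\ge(t^*/k)^{k/3}$, we obtain
$$\mu_k(F)\le e^{30k}\lfloor\rho^{-1/4}\rfloor^{-k/3}\mu_{t^*}(F).$$
The numbers $\mu_{t^*}(F)$ sum to at most 1. Adding the symmetric bound for Alice and the bound from Step 1, we get
$$\Pr[\text{not good}]\le5\rho^k+2e^{30k}\lfloor\rho^{-1/4}\rfloor^{-k/3}.\tag{6}$$

*Step 3: good triples contribute little.* Fix a good triple, and let $d=\lceil k/8\rceil$. By condition 3, the conditional mean of $|y\cap Z|$ is at most $\frac58k+\frac38\cdot\frac k3=\frac34k$. By Markov's inequality, $y$ misses at least $d$ elements of $Z$ with conditional probability at least $1/7$. A union bound over the missed elements gives
$$b_\pi(Y)\le7\sum_{U\subseteq Z,\ |U|=d}b_\pi(Y\setminus U).$$

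Let $U$ be a uniformly random $d$-subset of $Z$, and put $Y'=Y\setminus U$. Then
$$\mathbb E[\alpha^2\mathbf 1_{\rm good}]\le7\cdot2^k\,\mathbb E_{X,Y,U}{\sum_\pi}'a_\pi(X)\,b_\pi(Y')\,\alpha_\pi(X,Z)^2,\tag{7}$$
where the prime keeps only terms with $|X|\ge N/8$ and $a_\pi(X)\ge e^{-2\rho N}$.

Condition on $X$ and $Y'$, and let $V=X\cap Y'$. Then $Z=V\cup U$. By permutation symmetry, $U$ is uniform among the $d$-subsets of $X\setminus V$. When $|X|\ge N/8$, there are at least $(N/(16d))^d$ such subsets.

Apply (F2) to the function $\mathbf 1_{\mathcal X_\pi}\chi_V$ on the subsets of $X$, with $\lambda=d/(4\rho N)$. For each retained term,
$$\sum_{U\subseteq X\setminus V,\ |U|=d}\alpha_\pi(X,V\cup U)^2\le\lambda^{-d}a_\pi(X)^{-2\lambda}\le(4e\rho N/d)^d.$$
So the mean of $\alpha_\pi(X,Z)^2$ over $U$ is at most $(64e\rho)^d$. Using (5) for the pair $X,Y'$, we bound (7) by $7\cdot2^k(64e\rho)^{k/8}$. The same bound holds for $\beta$.

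Finally, $|\alpha\beta|\le\min\{1,(\alpha^2+\beta^2)/2\}$. Together with (6), this gives $|\Delta^k|\le(C\rho^{1/12})^k$ for an absolute constant $C$. For small $\rho_0$, this is at most $\rho^{k/13}$. □

### 5.3 The Cost of Calibration

**Proposition 1.** *There is an absolute constant $c_0>0$ such that for $0<\gamma\le1/2$:*

*(a) $\mathrm{CD}_N(\gamma,\gamma^2/64)\ge c_0N$, provided that $\log_2(2/\gamma)\le c_0N$;*

*(b) $\mathrm{CD}_N(\gamma,\gamma/64)\ge c_0N/\log_2^{16}(2/\gamma)$.*

*Proof.* With $t$ coordinates drawn from $\nu_1$, the sets are disjoint with probability $(7/8)^t$. A protocol as in Definition 2 therefore satisfies
$$\big|P(t)-\tfrac12-\gamma(1-(7/8)^t)\big|\le\eta.\tag{8}$$

(a) Let $k=\lceil\log_{16}(1/\gamma)\rceil$, so that $1/\gamma\le16^k\le16/\gamma$. By (8),
$$|\Delta^k|\ge\gamma8^{-k}-2^k\eta\ge\tfrac34\gamma8^{-k}>256^{-k}.$$
Put $\rho=\rho_0256^{-13}$. For small $c_0$, this $k$ lies in the range of Lemma 4. Hence the protocol uses more than $\rho N$ bits.

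(b) Put $d=\lceil\log_2(64/\gamma)\rceil$, $M=20d^2$ and $\rho=\rho_0(110d)^{-13}$. If $M>\rho N/\ln(1/\rho)$, then $N=O(d^{16})$, and the claim holds because at least one bit is needed.

Otherwise, suppose that the protocol uses at most $\rho N$ bits. Truncate Newton's formula $P(t)=\sum_k\binom tk\Delta^k$ after degree $d$ to obtain a polynomial $\tilde P$. For integers $0\le t\le M$, Lemma 4 gives
$$|P(t)-\tilde P(t)|\le\sum_{d<k\le M}\Big(\frac{eM}{110dk}\Big)^k\le2^{-d}\le\gamma/64.$$
By (8), the polynomial $(\tilde P-\frac12)/\gamma$ is within $1/32$ of $1-(7/8)^t$ at these integers. Now (F4), with $a=1/16$ and $b=17/16$, gives $d\ge\sqrt{M/18}>d$, a contradiction. □

## 6 The Cost of Private Approximation

### 6.1 Very Small Simulation Error

**Theorem 1.** *Fix $0<\varepsilon<1/8$. Let $L\le m/2$, let $R=\lfloor m/L\rfloor^L$ be sufficiently large in terms of $\varepsilon$, and let $2\le S\le R$. Every $R^{-9}$-private protocol for Task 1 has an input with at most $R^{11}$ records on which its expected total communication is $\Omega(SR)$. The implied constant is absolute.*

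*Proof.* Take $\ell=h^{L-1}$, so that $N=R-1$. Since $h\ge2$, we have $6^L\le R^{2.6}$ and $\Lambda\le2R^{3.1}$. By (3), $K=O_\varepsilon(R^{4.1})$ and $|\mathcal D|=O_\varepsilon(R^{10.2})$. For large $R$ it follows that $|\mathcal D|\le R^{11}$, that $R^{-9}\le\gamma^2/64$ and that $\log_2(2/\gamma)\le c_0N$. Apply Lemma 2 and Proposition 1(a). □

The bound concerns expected communication. It therefore also covers protocols that sample adaptively, prune or stop early, as long as they satisfy Definition 1.

### 6.2 Trading Privacy for Communication

**Theorem 2.** *Fix $L\ge1$ and $S\ge2$. There is a $\delta_0>0$ such that the following holds for $0<\varepsilon\le1/10$, $0<\delta\le\delta_0$ and all sufficiently large $m$. Put*
$$B=\min\{m^L,\ m/(\varepsilon\delta)^2\}.$$

*(a) Every $\delta$-private protocol for Task 1 has an input with $m^{O(L)}$ records on which its expected total communication is $\Omega(B/\log^{16}m)$.*

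*(b) Assume compact, circuit-private fully homomorphic encryption with security parameter $\kappa$. Let $n$ be a public bound on $|\mathcal D|$, with $m$ and $n$ polynomial in $\kappa$. Then Task 1 has a $(\delta+\mathrm{negl}(\kappa))$-private protocol that communicates $B\cdot\mathrm{poly}(\kappa,\log m,\log n)$ bits. The polynomial does not depend on how $m$ and $n$ are bounded in terms of $\kappa$.*

*Proof.* (a) Take $\ell=\min\{h^{L-1},\lfloor(c_1/(\varepsilon\delta))^2\rfloor\}$ for a small constant $c_1>0$. By (3),
$$K\le11+640(L+S)6^Lc_1/\delta.$$
Choose first $c_1$ and then $\delta_0$ small enough that $\ell\ge1$ and $K\le1/(640\delta)$. Then $\delta\le\gamma/64$. Moreover, $N=\Omega(B)$, and both $K$ and $|\mathcal D|$ are $m^{O(L)}$. Apply Lemma 2 and Proposition 1(b).

(b) We use the standard way of evaluating a function under encryption [6]. Site 1 generates the keys, and every site sends an encrypted string to Site $S$. Site $S$ evaluates the function, and Site 1 decrypts and announces its value. Each site's view can be simulated, up to negligible error, from its own string and this value. The communication is $\mathrm{poly}(\kappa)$ per input or output bit.

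Let $M\le(2m+1)^L$ be the number of descriptions. If $B=m^L$, each site submits its $2M$ local counts, and the function returns $q_{\max}$.

Otherwise, each site submits its class sizes and $r=\lceil8\ln(2M)/(\varepsilon\delta)^2\rceil$ records sampled with replacement. An empty site submits dummies. Estimate each quality by giving the samples of Site $i$ weight $|\mathcal D_i|/r$ and using the exact $p_0$.

These estimates are unbiased, and the contribution of each sample lies in an interval of length $|\mathcal D_i|/r$. By Hoeffding's lemma, the expected largest error over all descriptions is at most
$$|\mathcal D|\sqrt{\ln(2M)/(2r)}\le\varepsilon\delta|\mathcal D|/4.$$
Round the largest estimate to a nearest multiple $\tilde q$ of $1/|\mathcal D|$. Since $q_{\max}$ is such a multiple, rounding at most doubles the error. Thus $\mathbb E|\tilde q-q_{\max}|\le\varepsilon\delta|\mathcal D|/2$.

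The function returns $\tilde q+\xi$, where $\xi$ is uniform on the multiples of $1/|\mathcal D|$ of absolute value at most $\varepsilon|\mathcal D|/2$. It derives $\xi$, up to negligible error, from the XOR of random strings submitted by all sites. So $\xi$ is independent of the samples together with any one site's coins. By Markov's inequality, the answer is accurate with probability at least $1-\delta$.

The simulator uses $q_{\max}+\xi$ instead. The noise has at least $\varepsilon|\mathcal D|^2/2$ possible values. The substitution therefore changes the joint law of the answer and the site's coins by at most
$$\frac{2\,\mathbb E|\tilde q-q_{\max}|}{\varepsilon|\mathcal D|}\le\delta$$
in total variation. □

If privacy is not required, the same estimator can be run in the clear with $\delta=1/3$. It then solves Task 1 with $O(S(mL\log m/\varepsilon^2+\log|\mathcal D|))$ bits, for all $L$ and $S$. For $L=m/2$, two sites and constant $\varepsilon<1/8$, this is $O(m^2\log m)$ on databases of the size used in Theorem 1. That theorem gives $\Omega(2^{m/2})$ for private protocols.

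### 6.3 Returning a Subgroup

A protocol could instead return a nearly optimal description and no estimate. For sufficiently fine accuracy this is expensive even at constant simulation error. The proof applies the argument of Strauss and Zheng [20] to our instances.

**Proposition 2.** *Let $L\le m/2$ and $S\ge2$, and let $R$ be sufficiently large. Suppose that a $1/10$-private protocol gives all sites, on every input and with probability at least $2/3$, a description of quality at least $q_{\max}-|\mathcal D|/(5L)$. Then its expected communication is $\Omega(R)$ on some input.*

*Proof.* Use $I_2(x,y,\sigma,H-5G)$ with $\ell=h^{L-1}$, $G=R^2$, a fixed $\sigma$ and a large $H$. Suppose that $x\cap y\ne\emptyset$. Let $s_T$ be the optimum, and let $a\le Lu+H$ be its balance.

Form a second instance with the same $\mathcal D_2$. Site 1 holds:

- a copy of $\mathcal D_2$ with reversed labels;
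- $a$ positive copies of $\mathbf e_T$;
- $a$ negative records, spread as evenly as possible over the $L$ ways of clearing one 1 in $\mathbf e_T$;
- equally many all-zero records of each label, so that (1) holds.

Here $s_T$ has balance $a$, and every other description has balance at most $a-\lfloor a/L\rfloor$. As $H$ grows, $a/|\mathcal D|$ tends to $1/2$. For large $H$, the only acceptable answer is therefore $s_T$.

The simulator of Site 2 receives the same arguments in both instances. So Site 2 outputs $s_T$ on the original instance with probability at least $2/3-1/5$. By (2), this output names an element of $x\cap y$, which Alice and Bob can verify with $O(\log R)$ bits. Truncation and repetition give a bounded-error protocol for disjointness on $R-1$ elements, and such a protocol needs $\Omega(R)$ bits [12, 17]. □

## 7 Conclusions

For a fixed length limit, the worst-case communication of the exhaustive protocol in [9] can be improved only by logarithmic factors and cheaper cryptography, as long as its privacy guarantee is kept. This remains true if the sites ask for nothing more than a nontrivial estimate of the best quality. When the simulation error is relaxed, sampling followed by noise is nearly optimal for a fixed number of sites.

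The lower bounds concern worst-case inputs and the Piatetsky-Shapiro quality. They do not cover protocols that may disclose further statistics, such as the greedy protocol of [9]. We have not optimized the exponents 9, 11 and 16, and the exact logarithmic factors in Theorem 2 remain open.
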